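# Learning from data by growing networks: a sharp worst-case factor of four in the number of hidden units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimization of a regularized empirical error by a network that grows by adding hidden units is compared with minimization over all networks with $n$ hidden units. Added units are never altered, but they may be selected with full knowledge of the data, and all output weights are recomputed at each step. The standard doubling strategy matches the $n$-unit infimum to any prescribed accuracy with fewer than $4n$ units, for all $n$ at once. It is shown that this factor cannot be lowered for Gaussian, Heaviside, or rectified linear units. For each smaller factor and each sufficiently large dimension, there is a sample on which every growing network fails for all sufficiently small regularization parameters. This remains true when any fixed multiple of the optimal excess error is accepted. For randomized growth, the sharp factor in the same sense is $e$. With Gaussian units and the Gaussian kernel stabilizer, no factor below 2 is possible in any dimension or for any positive regularization parameter.

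## 1 Introduction

A network trained on input/output pairs should fit them and also behave reasonably elsewhere. These demands are commonly balanced by minimizing a regularized empirical error $\mathcal E+\gamma\Psi$. When the stabilizer $\Psi$ is the squared norm of a reproducing kernel Hilbert space, the Representer Theorem [6] identifies the minimizer as a network with one hidden unit per data point. For large samples, this is too many.

Kůrková and Sanguineti [10] pointed out that in practice the number of units is either fixed in advance or increased until the error is acceptable. They modelled both procedures by minimization over all networks with $n$ units, and estimated how fast the resulting infima approach the global one (see also [11], [12]). Their approximate minimizers for different $n$ need not have any units in common. A growing network, such as one built by orthogonal least squares [3] or kernel matching pursuit [13], has to keep the units it already has.

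The rates in [10] do not reveal this difference. They rest on the Maurey–Jones–Barron theorem, whose rate can be attained by adding one unit at a time [1], [2], [9]. We therefore compare the two procedures on one and the same sample. How many units does a growing network need to do as well as the best network with $n$ units, when $n$ is not known in advance?

Appending nearly optimal networks of sizes $1,2,4,\dots$ gives the bound $4n$. This seems wasteful, since the earlier units are never used again. We prove that nothing better is possible in the worst case over dimensions, samples, and regularization parameters, for Gaussian units and for Heaviside and rectified linear perceptrons. The lower bound holds for every way of choosing the units, whatever its computational cost, and with no restriction on the weights. It requires a large dimension and a small $\gamma$. A second construction removes both requirements for the Gaussian kernel, with the factor 2 in place of 4.

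Earlier comparisons with best $n$-term approximation mostly concern particular algorithms. Orthogonal matching pursuit needs only $O(n)$ steps to come within a constant multiple of the best $n$-term error under a restricted isometry condition [5], [14], which dictionaries with freely moving centers violate. Specially built dictionaries are known to defeat the pure greedy algorithm [7]. We know of no earlier lower bound of the present kind that covers all growth strategies for standard units.

The closest work is that of Chrobak, Kenyon, Noga, and Young [4], who obtained the factors 4 and $e$ for incremental medians by a reduction to online bidding. We take from them the upper bounds, the bidding lemma, and the idea of planting disjoint solutions of increasing size. In their setting, the available facilities and all distances can be designed freely. Here the units are prescribed, their parameters range over a continuum, and signed output weights allow cancellation. The main task is to show that these freedoms give no shortcut. For this purpose we use point sets with many equal projections, as in discrete tomography [8], together with a covering estimate and Prony's annihilating polynomials.

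Section 2 fixes the notation. Section 3 gives the upper bounds and the combinatorial tools. In Section 4, the tools are applied to regularized empirical errors.

## 2 Preliminaries

Throughout, $\Omega\subset\mathbb R^d$ is compact and has nonempty interior, $|\cdot|$ is the Euclidean norm, and $\mathbf e_u$ denotes a coordinate vector. A sample consists of pairs $(x_i,y_i)\in\Omega\times\mathbb R$, $i=1,\dots,m$, not necessarily distinct. Its empirical error is
$$\mathcal E(f)=\frac1m\sum_{i=1}^m (f(x_i)-y_i)^2 .$$

For a set $G$ of functions on $\Omega$, called *units*, $\operatorname{span}_nG$ is the set of linear combinations of at most $n$ units. We call the following sets *standard*:

- the Gaussians $e^{-|x-c|^2}$, with $c$ ranging over $\Omega$ or over $\mathbb R^d$;
- the Heaviside perceptrons $\vartheta(v\cdot x+v_0)$, with $v\in\mathbb R^d$ and $v_0\in\mathbb R$;
- the rectified linear perceptrons $\max(v\cdot x+v_0,0)$, with the same parameters.

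A *stabilizer* is any functional $\Psi:\operatorname{span}G\to[0,\infty)$. For $\gamma\ge0$ we put
$$\Phi=\mathcal E+\gamma\Psi,\qquad \Phi^*=\inf_{\operatorname{span}G}\Phi,\qquad \Delta_n=\inf_{\operatorname{span}_nG}\Phi-\Phi^*.$$

The main example is the Gaussian case of [10]. There $K(x,c)=e^{-|x-c|^2}$, $G=G_K=\{K(\cdot,c):c\in\Omega\}$, $\gamma>0$, and $\Psi=\|\cdot\|_K^2$ is the squared norm of the reproducing kernel Hilbert space $\mathcal H_K(\Omega)$. By the Representer Theorem, the minimizer of $\Phi$ over this space is $g=\sum_i\alpha_iK(\cdot,x_i)$, where
$$\sum_{j=1}^mK(x_i,x_j)\alpha_j+\gamma m\alpha_i=y_i,\qquad i=1,\dots,m. \tag{1}$$
Expanding the quadratic functional $\Phi$ at $g$ and using $K(x,x)=1$ gives
$$\gamma\|f-g\|_K^2\le\Phi(f)-\Phi^*\le(1+\gamma)\|f-g\|_K^2. \tag{2}$$

A *growing network* is a sequence $h_1,h_2,\dots$ of units, which may depend on $\Phi$ in any way. A *tolerance* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\ge t$ and $\lim_{t\to0}\omega(t)=0$. Examples are $Ct$ with $C\ge1$, and $t+t^{1/100}$.

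Given a growing network, a tolerance $\omega$, and $\varepsilon>0$, let $T(n)$ be the least $N$ such that some $f\in\operatorname{span}\{h_1,\dots,h_N\}$ satisfies
$$\Phi(f)-\Phi^*\le\omega(\Delta_n)+\varepsilon. \tag{3}$$
If there is no such $N$, we set $T(n)=\infty$. The term $\varepsilon$ allows for infima that are not attained. Note that $T$ is nondecreasing. For a random growing network, $\mathbb E\,T(n)$ denotes the expectation with the sample held fixed.

## 3 Learning from data as incremental optimization

We begin with the doubling strategies (see [4]), restated for networks.

**Theorem 3.1** *For every set of units, sample, stabilizer, $\gamma\ge0$, and $\varepsilon>0$, the following hold with $\omega(t)=t$:*

*(i) some growing network satisfies $T(n)<4n$ for all $n$;*

*(ii) some random growing network satisfies $\mathbb E\,T(n)\le en$ for all $n$.*

**Proof.** Choose $g_b\in\operatorname{span}_bG$ with $\Phi(g_b)-\Phi^*\le\Delta_b+\varepsilon$. It satisfies (3) for every $n\le b$. List the units of $g_{b_0},g_{b_1},\dots$ in turn.

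(i) Take $b_j=2^j$. If $2^{j-1}<n\le2^j$, then $T(n)\le2^{j+1}-1<4n$.

(ii) Take $b_j=\lfloor e^{j+\zeta}\rfloor$ with $\zeta$ uniform on $[0,1)$. For the first $j$ with $b_j\ge n$ we have $e^{j+\zeta}=ne^{\zeta'}$, where $\zeta'$ is also uniform on $[0,1)$. Hence $T(n)\le ne^{\zeta'}e/(e-1)$, and this bound has expectation $en$. ∎

For $B\subseteq\{1,\dots,L\}$ with $L\in B$, let $c_B(k)$ be the sum of the elements of $B$ up to and including the least one that is at least $k$. The next lemma contains the lower bounds for online bidding from [4]. A proof is included for completeness.

**Lemma 3.2** *Let $0<\rho<4$. For all sufficiently large $L$ the following hold:*

*(i) for every $B$ there is $k\le L$ with $c_B(k)>\rho k$;*

*(ii) if $\rho<e$, there are $w_1,\dots,w_L\ge0$ such that $\sum_kw_kc_B(k)>\rho\sum_kw_kk$ for every $B$.*

**Proof.** (i) Suppose that $B=\{b_1<\dots<b_J\}$ satisfies $c_B(k)\le\rho k$ for all $k$. The sums $s_j=b_1+\dots+b_j$ then obey $s_1\le\rho$ and $s_{j+1}\le\rho(b_j+1)$. Thus $q_j=s_{j+1}/s_j$ lies in $(1,8)$.

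Fix $\rho'\in(\rho,4)$. Since $b_j\ge j$, beyond an index depending only on $\rho$ and $\rho'$ we have $s_{j+1}\le\rho'(s_j-s_{j-1})$, and so
$$q_j\le\rho'(1-1/q_{j-1})\le(\rho'/4)\,q_{j-1}.$$
This bounds $J$, and hence $L\le4\cdot8^J$, in terms of $\rho$.

(ii) Fix $k_0$ with $ek_0/(k_0+1)>\rho$. Put $w_k=0$ for $k<k_0$, $w_k=1/(k(k+1))$ for $k_0\le k<L$, and $w_L=1/L$. Let $b_1<\dots<b_J$ be the elements of $B$ that are at least $k_0$, and let $b_0=k_0-1$. Since $t\ge e\ln t$,
$$\sum_kw_kc_B(k)\ge\sum_j\frac{b_j}{b_{j-1}+1}\ge\frac{k_0}{k_0+1}\sum_j\frac{b_j+1}{b_{j-1}+1}\ge\frac{ek_0}{k_0+1}\ln\frac{L+1}{k_0}.$$
On the other hand, $\sum_kw_kk\le1+\ln(L/k_0)$. ∎

To apply the lemma, we need tasks that can be solved only by acquiring almost all of one of several disjoint groups of units. We first construct such tasks for vectors.

Let $S$ be the disjoint union of sets $S_1,\dots,S_L$ with $|S_j|=jp$, and put
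$$M=|S|=pL(L+1)/2.$$
A *$k$-coloring* is a map $\chi:S_k\cup\dots\cup S_L\to\{1,\dots,p\}$ that takes each value exactly $j$ times on each $S_j$, $j\ge k$. For $a\in\mathbb R^S$, let $\chi_*a\in\mathbb R^p$ be the vector of the sums of $a$ over the color classes. We say that $a$ *hits* $\chi$ if $\chi_*a=(1,0,\dots,0)$. The *type* of $a$ is the largest $j$ such that $a$ is not constant on $S_j$, or $0$ if there is none.

For each $j\ge k$, the $jp$ vectors $\mathbf e_u$, $u\in S_j$, together hit all $k$-colorings. Arbitrary real vectors cannot do much better.

**Proposition 3.3** *Let $L$ and $\sigma\in(0,1)$ be fixed, let $p$ be sufficiently large, and let $k\le L$. Suppose that every $k$-coloring is hit by a member of a list of at most $M$ vectors. Then for some $j\ge k$, at least $(1-\sigma)jp$ members of the list have type $j$.*

**Proof.** Let $\chi$ be a uniformly random $k$-coloring and let $r=k+\dots+L$. Constants in $O(\cdot)$ depend only on $L$.

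Consider a vector $a$, ignoring its coordinates in $S_1,\dots,S_{k-1}$. Let $\bar a$ be constant on each $S_j$, equal there to a most frequent value of $a$, and let $U=\{u:a_u\ne\bar a_u\}$. We estimate the probability that $a$ hits $\chi$.

*Case 1: $|U|\le r$.* All coordinates of $\chi_*\bar a$ are equal. For $p\ge r+2$, some color other than 1 is absent from $U$, so a hit forces $\chi_*\bar a=0$. A hit therefore requires that color 1 occurs on $U$ and that no other color occurs on $U$ exactly once. In particular, there is no hit if $U$ is empty, and if $U=\{u\}$ a hit requires $\chi(u)=1$.

If $|U|\ge2$, a hit allows at most $\lfloor(|U|-1)/2\rfloor\le|U|-2$ colors other than 1 on $U$. This leaves $O(p^{|U|-2})$ possible restrictions of $\chi$ to $U$. Reveal the colors on $U$ one at a time. An element of $S_j$ receives a prescribed color with conditional probability at most $j/(jp-r)\le2/p$. So each restriction has probability $O(p^{-|U|})$, and a hit has probability $O(p^{-2})$.

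*Case 2: $|U|>r$.* Generate $\chi$ by splitting each $S_j$ uniformly into $j$ rows of $p$ elements, and then coloring the rows by independent uniform bijections. There are $r$ rows.

A value of $a$ on $S_j$ other than that of $\bar a$ occupies at most half of $S_j$. Hence the probability that such a value occurs at least $p-1$ times in some row is at most $rp\,2^{-(p-2)}$.

Fix a splitting for which this does not happen. Some row contains two elements of $U$, so no value of $a$ occurs in that row more than $p-2$ times. Its values can then be assigned to the colors in at least $\binom p2$ distinct, equally likely ways. Given the coloring of the other rows, at most one of these produces a hit. Again a hit has probability $O(p^{-2})$.

Since $M=O(p)$, the probability that $\chi$ is hit by some member of the list with $|U|\ne1$ is $O(1/p)$.

Call $u$ *marked* if $U=\{u\}$ for some member of the list. If $u\in S_j$, that member has type $j$. Suppose the conclusion fails. Then each $S_j$, $j\ge k$, has more than $\sigma jp$ unmarked elements. For $p\ge2/\sigma$, color 1 avoids all marked elements with probability at least $(\sigma/2)^r$, and in that event no member with $|U|=1$ hits $\chi$. This bound does not depend on $p$. So for large $p$ some coloring is not hit at all, a contradiction. ∎

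## 4 Limits of an incremental version of the Representer Theorem

We now realize colorings by data. The values of a network on a line reveal projections of the parameters of its units, and each coloring will correspond to a family of lines.

**Proposition 4.1** *Let $L,\sigma,p,M$ be as in Proposition 3.3, let $d\ge M$, and let $G$ be a standard set of units. There exist nonempty finite sets $Z_1,\dots,Z_L\subset\Omega$, networks $f_j\in\operatorname{span}_{jp}G$ for $j=1,\dots,L$, a number $\delta>0$, and an assignment of a type in $\{0,\dots,L\}$ to each unit, such that:*

*(i) all $f_j$ take values in $[0,1]$ on $Z_1\cup\dots\cup Z_L$, and $f_j=f_L$ on $Z_k$ whenever $k\le j$;*

*(ii) if the span of a list of at most $M$ units contains a function $f$ with $|f-f_L|\le\delta$ on $Z_k$, then for some $j\ge k$ at least $(1-\sigma)jp$ members of the list have type $j$.*

**Proof.** After a translation, $\Omega$ contains the closed ball of some radius $R\le1$ about the origin. Identify $S$ with a set of $M$ coordinates.

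*Step 1: lines and networks.* Let $\Theta$ consist of $Mp$ vectors
$$\theta=RM^{-1/2}(t,t^2,\dots,t^p)$$
with distinct $t\in(0,1)$. Each has distinct positive coordinates, and any $p$ of them are linearly independent. Fix $\beta>0$ smaller than all their coordinates.

For a $k$-coloring $\chi$ and $\theta\in\Theta$, define $\xi=\xi(\chi,\theta)\in\mathbb R^d$ by $\xi_u=\theta_{\chi(u)}$ on the domain of $\chi$ and $\xi_u=0$ elsewhere. The segment $\{s\xi:0\le s\le1\}$ lies in the ball.

For $u\in S$, let $\phi_u(x)$ be $e^{-|x-R\mathbf e_u|^2}$, $\vartheta(x_u-\beta)$, or $\max(x_u-\beta,0)$, according to the kind of units. Put
$$f_j=\frac1{jp}\sum_{u\in S_j}\phi_u .$$
These functions take values in $[0,1]$ on the ball. The value $\phi_u(s\xi)$ depends on $u$ only through $\xi_u$, and each color occupies the fraction $1/p$ of $S_j$ for $j\ge k$. Hence $f_k,\dots,f_L$ coincide on the segment. We shall choose $Z_k$ inside the segments of the $k$-colorings, which gives (i).

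*Step 2: types.* Fix parameters for each unit $h$ and associate with it a vector $a(h)$. For a Gaussian, let $a(h)=c/R$. For a perceptron, let $a(h)=-\beta v/v_0$ if $v_0\ne0$, and $a(h)=0$ otherwise.

Consider the finitely many linear equations in $a$
$$a\cdot\xi(\chi,\theta)=\theta_1, \tag{4}$$
where $\theta\in\Theta$ and $\chi$ ranges over the $k$-colorings for all $k$. The residual of an inconsistent linear system is bounded away from zero. So there is $\eta>0$ such that any subsystem of (4) that some vector satisfies with all errors below $\eta$ is consistent.

For each unit $h$, choose a vector $\tilde a(h)$ that solves exactly all equations which $a(h)$ satisfies with error below $\eta$. As (4) involves only coordinates in $S$, we may take $\tilde a(h)\in\mathbb R^S$. The type of $h$ is defined as the type of $\tilde a(h)$.

*Step 3: a single segment.* Fix $\xi=\xi(\chi,\theta)$. We claim that there are a finite subset $Z_\xi$ of the segment and $\delta_\xi>0$ with the following property. If $f$ is a combination of at most $M$ units, each satisfying
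$$|a(h)\cdot\xi-\theta_1|\ge\eta, \tag{5}$$
then $|f-f_L|>\delta_\xi$ at some point of $Z_\xi$.

For Gaussians, put $N=M+p$ and $Z_\xi=\{l\xi/N:l=0,\dots,N\}$. Since
$$h(s\xi)=e^{-|c|^2}e^{-s^2|\xi|^2}e^{2Rs\,a(h)\cdot\xi},$$
we can write
$$D_l:=e^{l^2|\xi|^2/N^2}(f_L-f)(l\xi/N)=\sum_i\mu_iz_i^{\,l}$$
with at most $N$ terms. The first term, coming from $f_L$, has $z_1=e^{2R\theta_1/N}$ and $\mu_1=e^{-R^2}/p$. By (5) and the distinctness of the coordinates of $\theta$, every other $z_i$ is at distance at least $\eta'$ from $z_1$, where $\eta'>0$ does not depend on $f$. The polynomial
$$q(z)=\prod_{i\ne1}\Big(1+\frac{z-z_1}{z_1-z_i}\Big)=\sum_lq_lz^l$$
equals 1 at $z_1$ and vanishes at the other $z_i$. Therefore
$$\frac{e^{-R^2}}p=\sum_lq_lD_l\le\Big(1+\frac{1+z_1}{\eta'}\Big)^N\max_l|D_l|,$$
which proves the claim for Gaussians.

For a perceptron $h$, the only possible breakpoint of $s\mapsto h(s\xi)$ in $s>0$ is $\beta/(a(h)\cdot\xi)$, and there is none if $a(h)\cdot\xi\le0$. Put $s_1=\beta/\theta_1$. Choose $\tau>0$ so small that $I=[s_1-\tau,s_1+\tau]$ lies in $(0,1)$, contains no $\beta/\theta_i$ with $i\ne1$, and has $|\beta/s-\theta_1|<\eta$ for all $s\in I$. Let
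$$Z_\xi=\{(s_1-\tau)\xi,\ s_1\xi,\ (s_1+\tau)\xi\}.$$
By (5), $f(s\xi)$ is constant on $I$ for Heaviside units and affine on $I$ for rectified linear units. In the first case $f_L(s\xi)$ increases by $1/p$ over $I$. In the second case its second difference on $Z_\xi$ is $\tau\theta_1/p$. The claim follows in both cases.

*Step 4: proof of (ii).* Let $Z_k$ be the union of the sets $Z_\xi$ over all $k$-colorings and all $\theta\in\Theta$. Let $\delta$ be the least of all the $\delta_\xi$.

Consider a list as in (ii) and a $k$-coloring $\chi$. By Steps 2 and 3, for each $\theta\in\Theta$ some member $h$ satisfies
$$\theta\cdot\chi_*\tilde a(h)=\tilde a(h)\cdot\xi(\chi,\theta)=\theta_1 .$$
Since $|\Theta|=Mp$, one member does so for $p$ different vectors $\theta$. These are linearly independent, so $\chi_*\tilde a(h)=(1,0,\dots,0)$. Thus the vectors $\tilde a(h)$ hit all $k$-colorings, and Proposition 3.3 applies. ∎

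Giving the sets $Z_k$ rapidly decreasing weights and applying Lemma 3.2, we obtain the main result.

**Theorem 4.2** *For every $\rho\in(0,4)$ and every positive integer $n_0$ there is $d_0$ with the following property. Let $d\ge d_0$, let $\Omega\subset\mathbb R^d$ be compact with nonempty interior, let $G$ be a standard set of units, and let $\omega$ be a tolerance. Then there exist a sample with outputs in $[0,1]$ and $\varepsilon>0$ such that, for every stabilizer $\Psi$ and all sufficiently small $\gamma\ge0$:*

*(i) every growing network has $T(n)>\rho n$ for some $n\ge n_0$;*

*(ii) if $\rho<e$, every random growing network has $\mathbb E\,T(n)>\rho n$ for some $n\ge n_0$.*

**Proof.** Choose $\sigma\in(0,1)$ so that $\rho'=\rho/(1-\sigma)$ is less than 4, and less than $e$ if $\rho<e$. Take $L$ from Lemma 3.2 for $\rho'$, and then $p\ge n_0$ from Proposition 3.3. Put $d_0=M$ and apply Proposition 4.1.

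*The sample.* Let $Q=\sum_k|Z_k|$. Choose positive rationals $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_{L+1}$ successively so that
$$3\,\omega(2Q\lambda_{k+1})\le\delta^2\lambda_k/Q,\qquad k=1,\dots,L.$$
For each $k\le L$ and $x\in Z_k$, include the pair $(x,f_L(x))$ with multiplicity proportional to $\lambda_k$. Then
$$\mathcal E(f)=\sum_{k=1}^L\pi_k\sum_{x\in Z_k}(f(x)-f_L(x))^2,\qquad\text{where }\lambda_k/Q\le\pi_k\le\lambda_k.$$

Put $\varepsilon=Q\lambda_{L+1}$, and let $\gamma$ be so small that $\gamma\Psi(f_k)\le\varepsilon$ for all $k$. By Proposition 4.1(i), $\mathcal E(f_k)\le Q\lambda_{k+1}$ and $\mathcal E(f_L)=0$. Hence
$$\Delta_{kp}\le2Q\lambda_{k+1},\qquad 0\le\Phi^*\le\varepsilon.$$
If $f$ satisfies (3) for $n=kp$, it follows that
$$\mathcal E(f)\le\Phi(f)\le\omega(2Q\lambda_{k+1})+2\varepsilon\le3\,\omega(2Q\lambda_{k+1})\le\delta^2\pi_k.$$
Thus $|f-f_L|\le\delta$ on $Z_k$.

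*Reduction to bidding.* Fix a growing network. Let $N_j\le\infty$ be the first time at which it contains at least $(1-\sigma)jp$ units of type $j$. The finite $N_j$ are distinct, because each unit has only one type. Define
$$B=\{L\}\cup\{j<L:N_j<N_i\text{ for all }i>j\}.$$
We claim that
$$T(kp)\ge(1-\sigma)\,p\,c_B(k),\qquad k=1,\dots,L. \tag{6}$$

If $T(kp)>M$, this holds because $p\,c_B(k)\le M$. Otherwise, let $j^*$ minimize $N_j$ over $j\ge k$. Proposition 4.1(ii) gives $N_{j^*}\le T(kp)$. The index $j^*$ is the least element of $B$ that is at least $k$, and every smaller $j\in B$ has $N_j<N_{j^*}$. So the first $T(kp)$ units include at least $(1-\sigma)jp$ units of type $j$ for every $j\in B$ with $j\le j^*$. Summing over these types gives (6).

Part (i) follows from (6) and Lemma 3.2(i). If $\rho<e$, then (6) and Lemma 3.2(ii) give
$$\sum_kw_kT(kp)>\rho\sum_kw_k\,kp$$
for every growing network, with weights independent of the network. Taking expectations gives (ii). ∎

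Thus both constants in Theorem 3.1 are optimal among constants independent of the dimension, the sample, and $\gamma$. This applies in particular to $G_K$ with the stabilizer $\|\cdot\|_K^2$. Since $\omega$ is arbitrary, accepting a multiple or a fixed small power of $\Delta_n$ does not lower the factor. Since $n_0$ is arbitrary, neither does a dimension-independent number of extra units.

The next theorem shows that a loss of nearly a factor of two occurs for the Gaussian kernel already on an interval, however strong the regularization is.

**Theorem 4.3** *Let $d\ge1$, let $\Omega\subset\mathbb R^d$ be compact with nonempty interior, and let $G=G_K$ and $\Psi=\|\cdot\|_K^2$ for the Gaussian kernel $K$. Let $\gamma>0$, let $\omega(t)=Ct$ with $C\ge1$, and let $\rho<2$. Then there exist a sample with distinct inputs and $\varepsilon>0$ such that every growing network, deterministic or random, has $\mathbb E\,T(n)>\rho n$ for some $n$.*

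**Proof.** Choose $L$ with $2-2/L>\rho$. We may assume that $a\mathbf e_1\in\Omega$ for all $|a|\le\delta_0$, where $0<\delta_0\le1$. Write $x^{(1)}$ for the first coordinate of $x$.

The power series of $e^{2x\cdot c}$ shows that $(x^{(1)})^le^{-|x|^2}$ belongs to $\mathcal H_K(\Omega)$ and has squared norm at most $l!/2^l$. Hence
$$\psi_a=e^{a^2}K(\cdot,a\mathbf e_1)$$
depends smoothly on $a$ in this space. Moreover, for a polynomial $q$ and $u(x)=q(x^{(1)})e^{-|x|^2}$ we have $\langle\psi_a,u\rangle_K=q(a)$.

*The sample.* We shall choose $\delta_1,\dots,\delta_L>0$ successively, with $\delta_{k+1}\le\delta_k/3$. Put
$$A_0=\{0\},\qquad A_k=\{\pm\delta_1\pm\dots\pm\delta_k\},\qquad f_k=2^{-k}\sum_{a\in A_k}\psi_a .$$
Take the inputs $a\mathbf e_1$, $a\in A_L$, and define the outputs by (1) so that the minimizer is $f_L$. Let $\varepsilon=\delta_L^4$.

The function $f_{k+1}-f_k$ is an average of the differences $\frac12(\psi_{a+\delta_{k+1}}+\psi_{a-\delta_{k+1}})-\psi_a$. By Taylor's formula and summation over the levels,
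$$\|f_k-f_L\|_K\le C_1\delta_{k+1}^2\qquad(k<L)$$
with an absolute constant $C_1$. By (2), every $f$ satisfying (3) for $n=2^k$, $k<L$, obeys
$$\|f-f_k\|_K\le C_2\delta_{k+1}^2, \tag{7}$$
where $C_2$ depends only on $C$ and $\gamma$.

*Positions of the units.* Call the first coordinate of the center of a unit its *position*. For $a\in A_k$, $k<L$, let $I_a$ and $J_a$ be the open intervals centered at $a$ with lengths $\delta_k$ and $\delta_{k+1}$. The intervals $I$ of the two points $a\pm\delta_{k+1}$ lie in $I_a\setminus J_a$, on opposite sides of $J_a$. Therefore the intervals $I_a$ of level $k$ and the intervals $J_a$ of all earlier levels are pairwise disjoint.

Suppose that the span of a list of at most $3\cdot2^L$ units contains an $f$ satisfying (7). We claim that, if $\delta_{k+1}$ is small enough, then for each $a\in A_k$ the list has either a position in $J_a$ or two positions in $I_a$.

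Assume this fails for some $a$, and let
$$q(t)=\prod_{t'}\Big(1+\frac{t-a}{a-t'}\Big),$$
where $t'$ runs over the positions in the list and over $A_k\setminus\{a\}$. All but at most one of the distances $|a-t'|$ are at least $\delta_k/2$, and the remaining one is at least $\delta_{k+1}/2$. Hence $u(x)=q(x^{(1)})e^{-|x|^2}$ satisfies $\|u\|_K\le C_3/\delta_{k+1}$, where $C_3$ depends only on $L$ and $\delta_k$.

The function $u$ vanishes at all centers in the list, while $q(a)=1$ and $q$ vanishes on the rest of $A_k$. So
$$2^{-k}=\langle f_k-f,u\rangle_K\le C_2C_3\,\delta_{k+1}.$$
Choosing $\delta_{k+1}$ so small that this is false proves the claim.

*Counting.* Fix a growing network and put $T_k=T(2^k)$. Let $\nu_k\le2^k$ be the number of $a\in A_k$ such that $J_a$ contains the position of one of the first $T_k$ units. Then
$$T_k\ge2^{k+1}-\nu_k+\sum_{j<k}\nu_j,\qquad 0\le k<L.$$
This is immediate if $T_k>3\cdot2^L$. Otherwise it follows from the claim, the disjointness of the intervals, and $T_j\le T_k$ for $j<k$. Multiplying by $2^{-k}$ and summing, we obtain
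$$\sum_{k=0}^{L-1}2^{-k}T_k\ge2L-2^{1-L}\sum_{j=0}^{L-1}\nu_j\ge2L-2>\rho L .$$
Taking expectations completes the proof. ∎

The upper estimates of [10] describe networks whose units are chosen anew for each $n$. Theorems 3.1 and 4.2 determine the worst-case cost of reaching the same infima with a single growing network. Methods that retrain old units are covered only if every altered unit is counted as a new one.

The dimension $d_0$ given by our proof is very large, and the bound on $\gamma$ in Theorem 4.2 depends on the sample and the stabilizer. For the Gaussian kernel with a fixed dimension or a fixed $\gamma>0$, and with $\omega(t)=Ct$, the results place the optimal factor between 2 and 4, and between 2 and $e$ for randomized growth. We have not determined its value in these cases.
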